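\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{claim}{Claim}
\newenvironment{cpf}{\begin{trivlist}\item[]{\em Proof of claim. }}{$\hfill\diamond$\end{trivlist}}
\newcommand{\phead}[1]{\medskip\noindent\textbf{#1}\quad}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Q}{\mathbb Q}
\newcommand{\C}{\mathbb C}
\renewcommand{\P}{\mathcal P}
\newcommand{\A}{\mathcal A}
\newcommand{\B}{\mathcal B}
\newcommand{\D}{\mathcal D}
\newcommand{\OO}{\mathcal O}
\newcommand{\transp}{\mathsf T}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\rec}{rec{.}cone}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\rad}{rad}
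\DeclareMathOperator{\Nm}{N}
\DeclareMathOperator{\Tr}{Tr}

\title{The Optimal Solutions of Integer Cubic Optimization Problems\\ Form Finitely Many Pell Families}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We describe the optimal solutions of every bounded integer cubic optimization problem with rational data, in every dimension.
They are the feasible points of finitely many \emph{Pell families}, each of which is the sum of a translated lattice and of orbits of units in cubic extensions of totally real number fields.
The same description holds for every sublevel set.
It comes from a rigidity theorem: if the feasible points of a sublevel set do not lie on finitely many hyperplanes, then the objective is, up to a constant, a sum of traces of relative norm forms.
A classification of this kind was known in dimension three, where only cubic fields occur.
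We show that larger fields are needed in dimension six.
Our description also separates degree three from degree four in terms of computability.
For a fixed bounded cubic problem and a fixed matrix of additional constraints, the decision problem with variable right-hand side and threshold is in NP, whereas for quartic problems it can be undecidable.
The proofs use Schmidt's subspace theorem and are not effective.
\end{abstract}

\noindent\emph{Key words:} integer cubic optimization; optimal solutions; norm forms; subspace theorem; decidability

\medskip
\noindent\emph{Mathematics Subject Classification:} Primary: 90C10; secondary: 90C60, 11D57, 11J87

\section{Introduction}
\label{sec intro}

Once an optimization problem is known to be bounded, the next thing to understand is where its minimum is attained.
We consider problems of the form
\begin{equation}
\label{eq ipo}
\min\{f(x) : x \in \P \cap \Z^n\},
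\end{equation}
where $\P \subseteq \R^n$ is a rational polyhedron and $f$ is a polynomial with rational coefficients.
We call \eqref{eq ipo} a \emph{bounded cubic problem} if $f$ has degree at most three and is bounded below on $\P \cap \Z^n$.
The polyhedron itself may be unbounded.

The neighboring degrees behave very differently from each other.
In degree two, the decision version of \eqref{eq ipo} is in NP~\cite{DDM}.
In degree four, the optimal solutions can encode any computation.
Indeed, every recursively enumerable set of nonnegative integers is a coordinate projection of the set of nonnegative integer zeros of a sum of squares of quadratic polynomials~\cite{Mat}.

In degree three, unboundedness is well understood.
Del Pia~\cite{dP} proved that it is always certified by a thin ray, that is, by the integer points arbitrarily close to one ray of $\P$.
Ari, Del Pia, and Hildebrand~\cite{ADH} turned this certificate into a polynomial-time test in every fixed dimension.
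The example in~\cite{dP} that calls for thin rays, which builds on~\cite{BDH}, uses, up to the order of the variables, the form
\[
x_1^3 + 2x_2^3 + 4x_3^3 - 6x_1x_2x_3 .
\]
This is the norm of $x_1 + x_2\sqrt[3]{2} + x_3\sqrt[3]{4}$, and it also gives an instructive bounded problem.
Its minimizers over the nonzero points of $\Z^3_{\ge 0}$ are the coefficient vectors of the units $(1+\sqrt[3]{2}+\sqrt[3]{4})^k$, $k \ge 0$.
They are infinite in number and exponentially sparse.
For $n=3$, such cubic Pell problems are the only obstruction to short optimal solutions, by corollary~9.7 in~\cite{ADH}.
In higher dimension there are many more cubic forms, and we are led to the following question.
\begin{quote}
\itshape What can the set of optimal solutions of a bounded cubic problem look like? Can it encode arbitrary computations, as in degree four?
\end{quote}

To state the answer we need two definitions.
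A \emph{Pell extension} is a cubic extension $E/K$ of number fields such that $K$ is totally real and each embedding of $K$ has exactly one real extension to $E$.
For $K=\Q$ these are the cubic fields with one real embedding, such as $\Q(\sqrt[3]2)$.
The \emph{relative units} of $E/K$ are the algebraic integers $u \in E$ with $\Nm_{E/K}(u)=1$.
They form a multiplicative group of rank $[K:\Q]$.
A \emph{Pell family} is a subset of $\Z^n$ of the form
\begin{equation}
\label{eq family}
z + \varphi_1(\Gamma_1) + \dots + \varphi_s(\Gamma_s) + \Lambda .
\end{equation}
Here $s \ge 0$, $z \in \Q^n$, $\Lambda$ is a subgroup of $\Z^n$, $\Gamma_i$ is a subgroup of finite index in the relative units of a Pell extension $E_i/K_i$, and $\varphi_i \colon E_i \to \Q^n$ is an injective $\Q$-linear map.
We also require that the sum of the spaces $\varphi_i(E_i)$ and $\spn \Lambda$ be direct.
Our main result is that Pell families account for all solutions.

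\begin{theorem}
\label{th main}
Let \eqref{eq ipo} be a bounded cubic problem and let $c \in \Q$.
Then there are finitely many Pell families $\mathcal U_1,\dots,\mathcal U_k$, on each of which $f$ is constant, such that
\[
\{x \in \P \cap \Z^n : f(x) \le c\} = \P \cap (\mathcal U_1 \cup \dots \cup \mathcal U_k).
\]
\end{theorem}

No number field appears in the hypotheses of Theorem~\ref{th main}.
The fields are produced by the solutions, as the next theorem makes explicit.

\begin{theorem}
\label{th rigid}
Let \eqref{eq ipo} be a bounded cubic problem, let $c \in \Q$, and assume that $\{x \in \P \cap \Z^n : f(x) \le c\}$ is not contained in a finite union of hyperplanes.
Then there are $z \in \Q^n$, Pell extensions $E_1/K_1,\dots,E_s/K_s$ with $s\ge0$, nonzero elements $\theta_i \in K_i$, and a surjective $\Q$-linear map $(\ell_1,\dots,\ell_s) \colon \Q^n \to E_1 \times \dots \times E_s$, such that
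\begin{equation}
\label{eq normal}
f(x) = f(z) + \sum_{i=1}^s \Tr_{K_i/\Q}\bigl(\theta_i \Nm_{E_i/K_i}(\ell_i(x-z))\bigr) \qquad \forall x \in \Q^n.
\end{equation}
\end{theorem}

Dimension three suggests that cubic fields might be enough in \eqref{eq normal}.
They are not.

\begin{proposition}
\label{prop example}
There is a bounded cubic problem with $n=6$ whose optimal solutions are not contained in a finite union of hyperplanes, and whose objective has no representation \eqref{eq normal} with all $K_i = \Q$.
\end{proposition}

We turn to the second half of the question.
By the result of~\cite{Mat} recalled above, there is one nonnegative quartic on one orthant for which it is undecidable whether the minimum is zero, once the value of the first variable is prescribed.
No bounded cubic problem behaves in this way, whatever its dimension.

\begin{theorem}
\label{th np}
Fix a bounded cubic problem \eqref{eq ipo} and a matrix $A \in \Z^{m \times n}$.
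Consider the problem of deciding, given $b \in \Z^m$ and $c \in \Q$, whether some $x \in \P \cap \Z^n$ satisfies $Ax \le b$ and $f(x) \le c$.
\begin{enumerate}[label=(\alph*),noitemsep]
\item This problem is in NP. In particular, $\min\{f(x) : x \in \P \cap \Z^n,\ Ax \le b\}$ is a computable function of $b$.
\item If $c$ is also fixed, this problem can be solved in polynomial time.
\end{enumerate}
\end{theorem}

Letting $Ax \le b$ prescribe some coordinates, and taking for $c$ the optimal value, we obtain the following corollary.
Table~\ref{tab} compares the degrees.

\begin{corollary}
\label{cor proj}
Membership in any coordinate projection of the set of optimal solutions of a fixed bounded cubic problem can be decided in polynomial time.
\end{corollary}

\begin{table}[htbp]
\centering
\caption{Optimal solutions of a fixed bounded problem \eqref{eq ipo}, by degree of $f$.}
\label{tab}
\begin{tabular}{@{}lll@{}}
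\toprule
Degree & Points of $\P$ in finitely many & Membership in a projection \\
\midrule
$\le 2$ & translated lattices ($s=0$ in \eqref{eq family}) & polynomial time \\
$3$ & Pell families (Thm.~\ref{th main}) & polynomial time (Cor.~\ref{cor proj}) \\
$\ge 4$ & no such description & can be undecidable~\cite{Mat} \\
\bottomrule
\end{tabular}
\end{table}

These results have one important limitation.
The families in Theorem~\ref{th main} and the algorithms in Theorem~\ref{th np} exist for each problem, but our proofs do not compute them from the data.
In particular, we do not settle whether a single algorithm solves all bounded cubic problems.

The closest earlier work is~\cite{ADH}.
Besides the classification for $n=3$, it shows that the decision problem for $n=3$ is NP-complete when $f$ and $\P$ are part of the input; NP-hardness was proved independently by Wei~\cite{Wei}.
It also gives short optimal solutions when the zeros of the cubic part of $f$ on the recession cone form a finite union of rational cones.
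For $n=2$ there is a polynomial-time algorithm~\cite{DHWZ}.
All of these results are effective, so ours do not supersede them.
What is new here is the treatment of arbitrary dimension with no assumption on the zeros of the cubic part.
In number theory, the model for Theorem~\ref{th main} is Schmidt's theorem that the solutions of a norm form equation fall into finitely many families~\cite{Sch72}.
There the form is a norm form by assumption, while for us the main task is to prove that it must be built from norm forms.

We now sketch the argument.
We take a sequence of feasible points with small objective value that eventually leaves every rational hyperplane.
By adapting the iterated projections of~\cite{dP}, we show that the sequence stays close to an algebraic polyhedral cone along which $f$ is affine and nondecreasing.
It then lies in long thin boxes on which the trilinear form of $f$ is bounded.
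The subspace theorem shows that the integer lattice is well balanced with respect to these boxes, and this forces $f$ to have an exact one-parameter group of symmetries.
Comparing this group with its Galois conjugates produces a cubic extension.
A second use of the subspace theorem, after rescaling by units, reduces $f$ to the form \eqref{eq normal}.

Section~\ref{sec notation} fixes the notation.
In Section~\ref{sec main} we state Proposition~\ref{prop sequence}, which describes sequences of solutions, and we derive Theorems~\ref{th main} and~\ref{th rigid} from it.
Theorem~\ref{th np} is derived from the same proposition in Section~\ref{sec np}, and Proposition~\ref{prop example} is proved in Section~\ref{sec example}.
Most of the work is in Section~\ref{sec proof}, where we prove Proposition~\ref{prop sequence}.

\section{Notation}
\label{sec notation}

\phead{Cubic forms.}
We identify a cubic form $F$ with its symmetric trilinear form, so that $F(x)=F[x,x,x]$.
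We write $F[u,v]$ for the linear form $F[u,v,\cdot]$ and $Q_d$ for the bilinear form $F[d,\cdot,\cdot]$, with $Q_d(y):=F[d,y,y]$.
When an argument is a set, as in $F[L,L]=0$, the equation is meant for all choices of elements.
The \emph{radical} of $F$ is $\rad F:=\{d : Q_d=0\}$, and $F$ is \emph{nondegenerate} if $\rad F=\{0\}$.

The \emph{homogenization} of a polynomial $f$ of degree at most three on $\R^n$ is the cubic form $F$ on $\R^{n+1}$ with $F(\hat x)=f(x)$, where $\hat x:=(1,x)$.
We identify a vector $d \in \R^n$ without a hat with $(0,d)$.
Thus $F(d)$ is the cubic part of $f$ evaluated at $d$, and
\begin{equation}
\label{eq expansion}
f(x+\lambda d)=F(d)\lambda^3+3F[d,d,\hat x]\lambda^2+3Q_d(\hat x)\lambda+f(x).
\end{equation}

We use the same letter for a rational subspace and for its real and complex spans.
The \emph{rational hull} of a set is the smallest rational linear subspace containing it.
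Field automorphisms of $\C$ act coordinatewise on $\C^N$.
A subspace fixed by all of them is rational.
A subspace with finitely many conjugates has a smallest field of definition, which is a number field whose embeddings correspond to those conjugates.

\phead{Splittings and derivations.}
A \emph{splitting} of $F$ is a direct sum decomposition $V_1\oplus\dots\oplus V_k$ of the space with $F[V_i,V_l]=0$ for $i \neq l$.
A \emph{derivation} of $F$ is a linear map $X$ with
\[
F[Xu,v,w]+F[u,Xv,w]+F[u,v,Xw]=0 \qquad \forall u,v,w .
\]
In particular, $F$ vanishes on three eigenvectors of $X$ unless their eigenvalues sum to zero.
The next lemma is standard; the uniqueness statement goes back to Harrison~\cite{Har}.

\begin{lemma}
\label{lem blocks}
A nondegenerate cubic form on $\C^N$ has a unique finest splitting into nonzero summands, and it refines every other splitting.
Every derivation preserves every summand of every splitting.
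\end{lemma}

\begin{proof}
The projection $p$ onto a summand satisfies $F[pu,v,w]=F[u,pv,w]$.
If $q$ is a projection from another splitting, then $F[pqu,v,w]=F[u,pv,qw]=F[qpu,v,w]$, so $pq=qp$.
Hence any two splittings have a common refinement.
Now let $V_1\oplus V_2$ be a splitting, $X$ a derivation, $u \in V_1$, and $v,w\in V_2$.
Then $F[Xu,v,w]=-F[u,Xv,w]-F[u,v,Xw]=0$.
So the $V_2$-component of $Xu$ lies in $\rad F$, and it is zero.
\end{proof}

We call the summands of the finest splitting the \emph{blocks} of $F$.
If $F$ is rational, the automorphisms of $\C$ permute the blocks.

\phead{Norm modules.}
Let $E/K$ be a cubic extension of number fields and let $V\neq\{0\}$ be a finite-dimensional vector space over $E$.
Then $V\otimes_\Q\C=\bigoplus_\tau L_\tau$, where $\tau$ ranges over the embeddings of $E$ in $\C$ and $\alpha\in E$ acts on $L_\tau$ as $\tau(\alpha)$.
For an embedding $\nu$ of $K$, let $U_\nu$ be the sum of the three spaces $L_\tau$ with $\tau$ extending $\nu$.
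We say that $V$, with a nondegenerate rational cubic form $F$, is a \emph{norm module} for $E/K$ if the spaces $U_\nu$ are the blocks of $F$ and $F[L_\tau,L_\tau]=0$ for every $\tau$.
On $U_\nu$, the form $F$ is then linear in each of the three components.
Writing $v_\nu$ for the component of $v$ in $U_\nu$, we obtain
\begin{equation}
\label{eq norm}
F(\alpha v)=\sum_\nu \nu\bigl(\Nm_{E/K}(\alpha)\bigr)\,F(v_\nu) \qquad \forall \alpha \in E,\ v\in V.
\end{equation}
In particular, $F$ is invariant under relative units.
We denote by $\OO_E$ the ring of integers of $E$.

\begin{lemma}
\label{lem units}
For $i=1,\dots,s$, let $\Gamma_i$ have finite index in the relative units of a Pell extension $E_i/K_i$.
There are reals $\lambda_k\to\infty$ and elements $u_{i,k}\in\Gamma_i$ such that, as $k\to\infty$, we have $\tau(u_{i,k})/\lambda_k\to1$ for every real embedding $\tau$ of $E_i$, and $\tau(u_{i,k})\to0$ for every nonreal one.
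\end{lemma}

\begin{proof}
We can assume that all real embeddings are positive on $\Gamma_i$.
If $\tau$ is real and $\tau'$ is nonreal over the same embedding of $K_i$, then $\tau(u)\abs{\tau'(u)}^2=1$ on $\Gamma_i$.
By Dirichlet's unit theorem, $\Gamma_i$ has rank $(2[K_i:\Q]-1)-([K_i:\Q]-1)=[K_i:\Q]$.
Hence the logarithms of the real embeddings map $\prod_i\Gamma_i$ onto a lattice of full rank.
By Dirichlet's approximation theorem, this lattice comes arbitrarily close to arbitrarily large positive multiples of the all-ones vector.
\end{proof}

\phead{Sequences.}
A \emph{gauge} is a sequence of reals $r_j\ge2$.
Given a gauge, a sequence $y^j$ of numbers or vectors is \emph{small} if $\norm{y^j}=O(r_j^k)$ for some constant $k$, and it is \emph{huge} if $\log\norm{y^j}/\log r_j\to+\infty$.
A sequence that is not small has a huge subsequence, and one that is not huge has a small subsequence.
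For the constant gauge $r_j=2$, small means bounded and huge means that the norm tends to infinity.
Only this gauge is needed for Theorems~\ref{th main} and~\ref{th rigid}.
A sequence $x^j \in \Q^N$ is \emph{generic} if no proper rational linear subspace contains $x^j$ for infinitely many $j$.

\section{From sequences to Pell families}
\label{sec main}

All three theorems follow from the next proposition.
It writes a sequence of solutions as a small part plus a huge part, shows that the two parts do not interact in $f$, and identifies $f$ on the huge part.

\begin{proposition}
\label{prop sequence}
Let \eqref{eq ipo} be a bounded cubic problem, let $F$ be the homogenization of $f$, and fix a gauge.
Let $x^j\in\P\cap\Z^n$ be a sequence such that $f(x^j)$ is small.
After passing to a subsequence, there are a rational affine subspace $\A\subseteq\R^n$ and a direct sum $W=W_0\oplus W_1\oplus\dots\oplus W_s$ of rational linear subspaces of $\R^n$, with $(\A-\A)\cap W=\{0\}$, such that $x^j=z^j+w^j$ with $z^j\in\A$ and $w^j\in W$, and the following hold.
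Here $w_i$ denotes the component of $w\in W$ in $W_i$.
\begin{enumerate}[label=(\alph*),noitemsep]
\item\label{s split} For all $z\in\A$ and $w\in W$, we have $f(z+w)=f(z)+F(w)$ and $F(w)=\sum_{i=1}^sF(w_i)$.
\item\label{s size} The sequence $z^j$ is small, and $\ell(w^j)$ is huge for every nonzero rational linear form $\ell$ on $W$.
\item\label{s pell} For $i\ge1$, the space $W_i$, with the restriction of $F$, is a norm module for a Pell extension $E_i/K_i$. The components of $w_i^j$ in the spaces $L_\tau$ with $\tau$ nonreal are small.
\item\label{s one} If $r_j=2$ for all $j$, then $\A$ is a point and, for $i\ge1$, the space $W_i$ has dimension one over $E_i$ and $F$ is bounded on the components of $w_i^j$ in the blocks of $W_i$.
\end{enumerate}
\end{proposition}

Since $w_i^j$ is a fixed rational affine function of the integer vector $x^j$, its denominators are bounded.
In case~\ref{s one}, write $W_i=E_iv_i$.
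An automorphism $\sigma$ of $\C$ maps $F((v_i)_\nu)$ to $F((v_i)_{\sigma\nu})$, so $F((v_i)_\nu)=\nu(\theta_i)$ for some $\theta_i\in K_i$.
By nondegeneracy $\theta_i\neq0$, and \eqref{eq norm} becomes
\begin{equation}
\label{eq trace}
F(\alpha v_i)=\sum_\nu\nu\bigl(\theta_i\Nm_{E_i/K_i}(\alpha)\bigr)=\Tr_{K_i/\Q}\bigl(\theta_i\Nm_{E_i/K_i}(\alpha)\bigr).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{th rigid}]
Enumerate the rational hyperplanes of $\R^n$, and choose $x^j\in\P\cap\Z^n$ with $f(x^j)\le c$ outside the first $j$ of them.
Apply Proposition~\ref{prop sequence} with $r_j=2$.
Then $\A=\{z\}$, and $W=\R^n$ by the choice of the sequence.
Define $\ell_i$ by $w_i=\ell_i(w)v_i$.
Now \eqref{eq normal} follows from~\ref{s split} and \eqref{eq trace}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th main}]
There are countably many Pell families on which $f$ is constant with value at most $c$.
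Assume that finitely many of them never cover the sublevel set.
Then the sublevel set contains a sequence $x^j$ that meets each of these families only finitely often.
Apply Proposition~\ref{prop sequence} with $r_j=2$, and write $\A=\{z\}$ and $w_i^j=\alpha_i^jv_i$ for $i\ge1$.
By~\ref{s size}, we can assume $\alpha_i^j\neq0$.

The numbers $\Nm_{E_i/K_i}(\alpha_i^j)$ have bounded denominators.
Their conjugates are bounded too, because each term of the sum in \eqref{eq trace} is bounded by~\ref{s one}.
So they take finitely many values.
There are finitely many fractional ideals with given norm and bounded denominator.
Hence, along a subsequence, neither $\Nm_{E_i/K_i}(\alpha_i^j)$ nor $\alpha_i^j\OO_{E_i}$ depends on $j$, and the quotients $\alpha_i^j/\alpha_i^1$ are relative units.

Choose a positive integer $q$ with $q\OO_{E_i}w_i^1\subseteq\Z^n$ for all $i\ge1$.
Let $\Gamma_i$ be the group of relative units congruent to $1$ modulo $q$, which has finite index.
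Passing to a further subsequence, which does not change $\OO_{E_i}w_i^1$, we have $w_i^j\in\Gamma_iw_i^1$ for all $j$.
Since $uw_i^1-w_i^1\in\Z^n$ for $u\in\Gamma_i$, we also get $w_0^j-w_0^1\in\Z^n$.
Therefore the set
\[
(z+w_0^1)+\Gamma_1w_1^1+\dots+\Gamma_sw_s^1+(W_0\cap\Z^n)
\]
is contained in $\Z^n$ and contains every $x^j$.
It is a Pell family, and $f$ is constant on it by~\ref{s split} and \eqref{eq norm}.
This contradicts the choice of the sequence.
\end{proof}

If $f$ has degree at most two, then $F$ vanishes on $\R^n$, so $s=0$ in this proof.
This gives the first row of Table~\ref{tab}.

\section{Proof of Theorem~\ref{th np}}
\label{sec np}

The idea is to certify only the small part $z$ of a solution.
The existence of the huge part $w$ will be guaranteed by one of finitely many facts that do not depend on $b$ and $c$.

\begin{proof}[Proof of Theorem~\ref{th np}]
We append to $Ax\le b$ a fixed integer system that defines $\P$, and we denote the resulting inequalities by $a_h^\transp x\le b_h$.
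A \emph{template} consists of a rational affine subspace $\A$, a rational linear subspace $W$, a rational vector $w^*\in W$, and a number $\beta\in\Q$, such that:
\begin{enumerate}[label=(T\arabic*),noitemsep,leftmargin=3em]
\item\label{T1} $f(z+w)=f(z)+F(w)$ for all $z\in\A$ and $w\in W$;
\item\label{T2} for every $k$, there is $w\in W\cap(w^*+\Z^n)$ with $F(w)\le\beta$ and $a_h^\transp w\le-k$ for all rows $a_h$ that do not vanish on $W$.
\end{enumerate}
A \emph{certificate} for $(b,c)$ in this template is a point $z\in\A$ with $z+w^*\in\Z^n$, $f(z)+\beta\le c$, and $a_h^\transp z\le b_h$ for all rows $a_h$ that vanish on $W$.
If $z$ is a certificate and $w$ is given by~\ref{T2} for a large $k$, then $z+w$ shows that $(b,c)$ is a yes-instance.
We enumerate the templates, and we put $r(b,c):=\max\{2,\norm b,\abs c\}$.

\begin{claim}
\label{claim templates}
There is a constant $k$ such that every yes-instance $(b,c)$ has a certificate $z$ in one of the first $k$ templates, with $\norm z\le r(b,c)^k$.
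\end{claim}

\begin{cpf}
Otherwise, let $(b^j,c^j)$ be a yes-instance for which the statement fails with $k=j$, and let $x^j$ be a solution of it.
For the gauge $r_j:=r(b^j,c^j)$ the sequence $f(x^j)$ is small, so Proposition~\ref{prop sequence} applies.
Along a subsequence, all $w^j$ lie in one class $w^*+\Z^n$, with $w^*\in W$ rational.
If $a_h$ does not vanish on $W$, then $a_h^\transp w^j$ is huge and is at most the small number $b_h^j-a_h^\transp z^j$.
So it is huge and eventually negative.
It follows that $z^1+w^j\in\P\cap\Z^n$ for large $j$, and so $F(w^j)=f(z^1+w^j)-f(z^1)$ is bounded below.
As these numbers have bounded denominators, we can assume that $F(w^j)$ is nondecreasing.

Let $p$ be the real linear projection of $W$ that deletes the components in the spaces $L_\tau$ with $\tau$ nonreal, and keeps all others, including the component in $W_0$.
By~\ref{s pell}, $w^j-p(w^j)$ is small.
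So we can fix an index $j_0$ such that $w:=w^{j_0}$ satisfies $a_h^\transp p(w)<0$ for all rows that do not vanish on $W$.
We show that $(\A,W,w^*,F(w))$ is a template.

Property~\ref{T1} holds by~\ref{s split}.
Choose a positive integer $q$ with $q\OO_{E_i}w_i\subseteq\Z^n$ for $i\ge1$, and apply Lemma~\ref{lem units} to the groups of relative units congruent to $1$ modulo $q$.
Choose $y^k\in w_0+(W_0\cap\Z^n)$ at bounded distance from $\lambda_kw_0$, and let
\[
\tilde w^k:=y^k+\sum_{i=1}^su_{i,k}w_i .
\]
Then $\tilde w^k\in W\cap(w^*+\Z^n)$ and $F(\tilde w^k)=F(w)$.
Moreover, $\tilde w^k/\lambda_k\to p(w)$, which gives~\ref{T2}.

For $j\ge j_0$ we have $f(z^j)+F(w)\le f(x^j)\le c^j$, so $z^j$ is a certificate for $(b^j,c^j)$ in this one template.
Since $z^j$ is small, this contradicts the choice of the instances.
\end{cpf}

The certificates in Claim~\ref{claim templates} have bounded denominators and polynomial encoding length, and they can be checked in polynomial time.
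So the problem is in NP.
Integer linear feasibility is decidable, and the values of $f$ on $\P\cap\Z^n$ are bounded below and have a common denominator.
Hence the minimum can be found by trying the possible values in increasing order.
This proves~(a).

For~(b), fix $c$ and one of the first $k$ templates.
Let $\P'$ be the set of points of $\A$ that satisfy those inequalities of $\P$ whose rows vanish on $W$.
By~\ref{T1} and~\ref{T2}, $f$ is bounded below on $\P'\cap(\Z^n-w^*)$.
By Theorem~\ref{th main}, the points of this set with $f(z)\le c-\beta$ are the points of $\P'$ in finitely many Pell families translated by $-w^*$.
These families do not depend on $b$.
Since the sum in \eqref{eq family} is direct, the units that occur in a point of norm at most $r(b,c)^k$ have all their conjugates of size $O(r(b,c)^k)$.
They are therefore products of fixed generators with exponents $O(\log r(b,c))$, and all choices of them can be listed in polynomial time.
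For each choice, finding a vector of $\Lambda$ that completes a certificate is an integer linear feasibility problem in fixed dimension, which is solvable in polynomial time~\cite{Len}.
\end{proof}

\section{Proof of Proposition~\ref{prop example}}
\label{sec example}

We minimize the trace of a relative norm, for a Pell extension that does not come from a cubic field.

\begin{proof}[Proof of Proposition~\ref{prop example}]
Let $K:=\Q(\sqrt2)$ and $E:=K(\sqrt[3]{3+\sqrt2})$.
Of the two primes of $K$ above $7$, the prime $(3+\sqrt2)$ is totally ramified in $E$, and $(3-\sqrt2)$ is unramified.
So $E/K$ is a Pell extension, and it is not the compositum of $K$ with a cubic field.
Hence the only proper subfields of $E$ are $\Q$ and $K$.

Identify $\Z^6$ with $\OO_E$.
Let $t_1,t_2$ be the real embeddings of $E$, and let $y_i$ be a nonreal embedding that agrees with $t_i$ on $K$.
We use them as coordinates on $\R^6\cong\R^2\times\C^2$, and we put
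\[
f:=\Tr_{K/\Q}\circ\Nm_{E/K}=t_1\abs{y_1}^2+t_2\abs{y_2}^2 .
\]
Let $\mathcal C$ be a pointed rational polyhedral cone that has the point $t_1=t_2=1$, $y_1=y_2=0$ in its interior, and whose nonzero points satisfy $t_1,t_2>0$.
Let $\P:=\{x\in\mathcal C:a^\transp x\ge1\}$, where $a\in\Z^6$ is positive on $\mathcal C\setminus\{0\}$.
On $\P\cap\Z^6$ the two terms of $f$ are positive, and their product is the integer $\Nm_{E/\Q}(x)$.
So $f\ge2$ there, with equality exactly at the relative units in $\P$.

Let $\Gamma\cong\Z^2$ be the group of relative units with $t_1,t_2>0$.
If $u\in\Gamma$ and $t_1(u)=t_2(u)$, then $u$ lies in a proper subfield of $E$, so $u\in K$, $u^3=1$, and $u=1$.
Hence $\log(t_1/t_2)$ is injective on $\Gamma$, and its image is dense in $\R$.
Multiplying an element of $\Gamma$ by the units of Lemma~\ref{lem units}, we see that the optimal solutions have infinitely many limit directions in the plane $y_1=y_2=0$.
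The conjugates of this plane span $\C^6$, so a rational hyperplane is parallel to at most one line through the origin in it.
Thus finitely many rational hyperplanes cannot cover the optimal solutions.
Neither can finitely many arbitrary hyperplanes, since the affine hull of a set of integer points is rational.

Over $\C$, the form $f$ is a sum of two products of three independent variables.
Such a product does not split, since by Lemma~\ref{lem blocks} a summand is preserved by all diagonal derivations, and so is a coordinate subspace.
Hence $f$ has two blocks.
They are conjugate to each other, so $f$ has no nontrivial rational splitting.
A representation \eqref{eq normal} with all $K_i=\Q$ would have $s=2$, by nondegeneracy, and its cubic part would give such a splitting.
\end{proof}

\section{Proof of Proposition~\ref{prop sequence}}
\label{sec proof}

The proof has four stages.
The first is geometric, and places the sequence near a cone that we call a valley (Lemma~\ref{lem valley}).
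The second uses the subspace theorem to find a derivation of $F$ (Lemma~\ref{lem symmetry}).
The third is algebraic, and extracts norm modules from this derivation (Lemmas~\ref{lem field} and~\ref{lem iterate}).
The fourth locates the valleys of a norm module, and shows that the module has dimension one when the gauge is constant (Lemmas~\ref{lem good} and~\ref{lem one}).
We combine them in Section~\ref{sec conclusion}.

\subsection{Stage 1: valleys}

A \emph{valley} of a cubic form $F$ is a cone $\D$, generated by finitely many vectors with real algebraic entries, such that $F[\D,\D]=0$ and $Q_d$ is positive semidefinite for every $d\in\D$.

The first half of the next proof follows the chains of projections in section~6 of~\cite{dP}, with small values of $f$ in place of values that tend to $-\infty$.
The passage to an algebraic cone is related to the description of local minima of cubics in~\cite{AZ} and to lemma~3.2 in~\cite{ADH}.

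\begin{lemma}
\label{lem valley}
In the setting of Proposition~\ref{prop sequence}, assume that $\hat x^j$ is generic.
Then, along a subsequence, the distance of $x^j$ from some valley $\D\subseteq\rec(\P)$ of $F$ is small.
\end{lemma}

\begin{proof}
We intersect $\P$ with an orthant that contains a subsequence, so that $\mathcal C:=\rec(\P)$ is pointed.
By genericity, $\abs{a^\transp x^j}\to\infty$ for every nonzero $a\in\Z^n$.
So $a^\transp x^j\to-\infty$ for every nonzero row $a$ of the system defining $\P$.
Consequently, for each fixed $w$, the point $x^j+w$ lies in $\P\cap\mathcal C$ for large $j$.
After an integer translation, we can thus assume that $\P$ contains the origin and the signed standard basis vectors, and that all $x^j$ lie in $\mathcal C$.

Proposition~5 in~\cite{dP} implies that if a polynomial of degree at most three is unbounded below on a ray of $\P$ that starts at an integer point, then it is unbounded below on $\P\cap\Z^n$.
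By \eqref{eq expansion}, for all $d\in\mathcal C$ and $z\in\P\cap\Z^n$ we therefore have
\begin{equation}
\label{eq signs}
F(d)\ge0,\qquad F(d)=0\ \Rightarrow\ F[d,d,\hat z]\ge0,\qquad F[d,d]=0\ \Rightarrow\ Q_d(\hat z)\ge0 .
\end{equation}
Let $M[u,v]:=3F[u,v,\hat 0]$ be the quadratic part of $f$.
By the first inequality in \eqref{eq signs},
\begin{equation}
\label{eq M}
M[y,y]\le f(y)+O(1+\norm y)\qquad\forall y\in\mathcal C .
\end{equation}

\begin{claim}
\label{claim singular}
If $w\in\mathcal C$, $F(w)=0$, and $M[w,w]\le0$, then $F[w,w]=0$.
\end{claim}

\begin{cpf}
The affine function $z\mapsto F[w,w,\hat z]$ is nonpositive at the origin.
By \eqref{eq signs}, it is nonnegative at the origin and at the signed standard basis vectors.
So it vanishes identically.
\end{cpf}

\begin{claim}
\label{claim chain}
Along a subsequence, $x^j=\sum_{a=1}^kt_a^jd_a+y^j$, where $y^j$ is small, the $t_a^j$ are positive and huge, and the vectors $d_a\in\mathcal C$ satisfy $F[d_a,d_b]=0$ for all $a,b$.
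\end{claim}

\begin{cpf}
We omit the index $j$.
Let $y_0:=x$ and $\mathcal C_0:=\mathcal C$.
Suppose that we have faces $\mathcal C_0\supsetneq\dots\supsetneq\mathcal C_k$, unit vectors $d_1,\dots,d_k\in\mathcal C$ with $F[d_a,d_b]=0$, and points $y_a=y_{a-1}-t_ad_a\in\mathcal C_a$, where $t_a$ is positive and huge and $\norm{y_a}=o(t_a)$.
By \eqref{eq expansion} and \eqref{eq signs},
\begin{equation}
\label{eq descent}
f(y_a)=f(x)-3\sum_{b\le a}t_bQ_{d_b}(\hat x)\le f(x).
\end{equation}
If $y_k$ is small, we are done.
Otherwise, along a subsequence, $y_k$ is huge and $y_k/\norm{y_k}\to u\in\mathcal C_k$.
Dividing \eqref{eq descent} for $a=k$ by $\norm{y_k}^3$ gives $F(u)\le0$, so $F(u)=0$.
Dividing \eqref{eq M} for $y=y_k$ by $\norm{y_k}^2$ gives $M[u,u]\le0$.
Hence $F[u,u]=0$ by Claim~\ref{claim singular}.

Fix $a\le k$.
We have $y_{a-1}=\sum_{b=a}^kt_bd_b+y_k$, where $t_b=o(t_a)$ for $b>a$ and $\norm{y_k}=o(t_a)$.
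Since $M$ vanishes on the span of the $d_b$,
\[
M[y_{a-1},y_{a-1}]=t_a\norm{y_k}\bigl(2M[d_a,u]+o(1)\bigr).
\]
By \eqref{eq M} and \eqref{eq descent}, the left-hand side is at most $O(t_a)$.
As $\norm{y_k}\to\infty$, we get $M[d_a,u]\le0$.
The vector $w:=d_a+u$ satisfies $F(w)=0$ and $F[w,w]=2F[d_a,u]$.
So Claim~\ref{claim singular} gives $F[d_a,u]=0$.

Let $d_{k+1}:=u$, and let $t_{k+1}$ be the largest $t$ with $y_k-tu\in\mathcal C$.
This is the minimum of $g^\transp y_k/g^\transp u$ over the rows $g$ defining $\mathcal C$ with $g^\transp u<0$, and such rows exist because $\mathcal C$ is pointed.
Hence $t_{k+1}/\norm{y_k}\to1$, and $y_{k+1}:=y_k-t_{k+1}u$ has norm $o(t_{k+1})$.
Along a subsequence the same row attains the minimum, so $y_{k+1}$ lies in a fixed proper face of $\mathcal C_k$.
The dimensions of the faces decrease, so the construction stops.
\end{cpf}

By \eqref{eq descent}, the sum of the nonnegative numbers $t_a^jQ_{d_a}(\hat x^j)$ is small.
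Since the $t_a^j$ are huge, the vector $d:=\sum_ad_a$ satisfies $Q_d(\hat x^j)\to0$.

The vectors $d_a$ need not be algebraic, so we enlarge their cone.
Let $\mathcal G$ be the face of $\mathcal C$ that has $d$ in its relative interior.
Let $\mathcal N$ be the set of vectors $v$ in the relative interior of $\mathcal G$ with $F[v,v]=0$.
For $v,v'\in\mathcal N$ and sufficiently small $\epsilon>0$, both vectors $w=v\pm\epsilon v'$ lie in $\mathcal G$, and they satisfy $F(w)=0$ and $F[w,w]=\pm2\epsilon F[v,v']$.
One of them has $M[w,w]\le0$, so $F[v,v']=0$ by Claim~\ref{claim singular}.
The set $\mathcal N$ is defined by polynomial equations and inequalities over $\Q$.
By Tarski's transfer principle, its span has a basis of real algebraic vectors.
Hence $\D:=\mathcal G\cap\spn\mathcal N$ has finitely many real algebraic generators, and $F[\D,\D]=0$.
It contains every $d_a$, because $d$ and $d+d_a$ lie in $\mathcal N$.
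So the distance of $x^j$ from $\D$ is small, and the next claim completes the proof.

\begin{claim}
For every $v\in\D$, the form $Q_v$ is positive semidefinite on $\R^{n+1}$.
\end{claim}

\begin{cpf}
Write $\gamma(x):=Q_v(\hat x)=x^\transp Bx+g^\transp x+\gamma(0)$, with $B$ symmetric.
It suffices to show that $\gamma\ge0$ on $\R^n$.
We have $d-\epsilon v\in\D$ for some $\epsilon>0$, so \eqref{eq signs} gives $0\le\epsilon\gamma(z)\le Q_d(\hat z)$ on $\P\cap\Z^n$.
In particular, $\gamma(x^j)\to0$.
For $w\in\Z^n$ and large $j$,
\[
0\le\gamma(x^j\pm w)=\gamma(x^j)\pm(2Bx^j+g)^\transp w+w^\transp Bw .
\]
Hence $Bx^j$ is bounded.
Along a subsequence $2Bx^j+g\to h$, and the function $q(w):=h^\transp w+w^\transp Bw$ is nonnegative on $\Z^n$.

Let $e\in\ker B$.
Rounding $\lambda e$ to an integer point gives $\lambda h^\transp e+O(1)\ge0$ for all real $\lambda$, so $g^\transp e=h^\transp e=0$.
Thus $q$ and $\gamma$ are invariant under translation by $\ker B$.
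Since $x^j$ stays at bounded distance from $\ker B$, no nonzero rational linear form vanishes on $\ker B$.
By Kronecker's theorem $\Z^n+\ker B$ is dense in $\R^n$, so $q\ge0$ on $\R^n$.
Finally, the orthogonal projections of $x^j$ onto $(\ker B)^\perp$ converge to a point $x^*$, and $\gamma(x^*+w)=\lim_j\gamma(x^j+w)=q(w)\ge0$ for every $w\in\R^n$.
\end{cpf}
\end{proof}

\subsection{Stage 2: an exact symmetry}

We use the following form of the subspace theorem.

\begin{theorem}[Schmidt; theorem~3A in chapter~VI of~\cite{Sch80}]
\label{th schmidt}
Let $\xi_1,\dots,\xi_N$ be linearly independent linear forms on $\R^N$ with real algebraic coefficients, and let $c_1,\dots,c_N\in\R$.
For $H>0$, let $\lambda_1\le\dots\le\lambda_N$ be the successive minima, with respect to $\Z^N$, of
\[
\Pi(H):=\{x\in\R^N:\abs{\xi_l(x)}\le H^{c_l}\ \ \forall l\}.
\]
Let $\delta>0$ and $1\le i<N$, and assume that $\lambda_i<H^{-\delta}\lambda_{i+1}$ for an unbounded set of values of $H$.
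Then, for $H$ in an unbounded subset, the first $i$ minima are attained in one fixed rational subspace of dimension $i$.
\end{theorem}

The statement in~\cite{Sch80} assumes $\sum_lc_l=0$.
Adding a constant to all $c_l$ does not change the ratios of the minima, so this assumption can be dropped.

Let $d_1,\dots,d_k$ be nonzero real algebraic vectors that generate a valley, and write $Q_a:=Q_{d_a}$.
Then
\begin{equation}
\label{eq valley}
F\Bigl(\sum_at_ad_a+y\Bigr)=F(y)+3\sum_at_aQ_a(y).
\end{equation}
This identity suggests considering, for $t\in[1,\infty)^k$, the convex body
\[
\B(t):=\Bigl\{\sum_as_ad_a+y\ :\ \norm y\le1,\ \ \abs{s_a}\le t_a\text{ and }t_aQ_a(y)\le1\ \ \forall a\Bigr\}.
\]

\begin{lemma}
\label{lem symmetry}
Let $F$ be a nondegenerate rational cubic form on $\R^N$, and let $d_1,\dots,d_k$ be as above.
Let $t^j\in[1,\infty)^k$ be such that $H_j:=\max_at_a^j\to\infty$ and the limits $\omega_a:=\lim_j\log t_a^j/\log H_j$ exist.
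Assume that there are sets $\Omega_j\subseteq\Z^N\cap H_j^{o(1)}\B(t^j)$ such that no proper rational subspace contains $\Omega_j$ for infinitely many $j$.
Let $L\neq\{0\}$ be the span, and $d$ the sum, of the vectors $d_a$ with $\omega_a>0$.
Then there are real subspaces $Y,Z$ such that $\R^N=(L\oplus Y)\oplus Z$ is a splitting with two summands, and:
\begin{enumerate}[label=(\roman*),noitemsep]
\item\label{y kernel} $F[Y,Y,Y]=0$ and $\ker Q_d=L\oplus Z$;
\item\label{y der} every derivation of $F$ preserves $L$ and $Y$;
\item\label{y rat} every rational subspace contained in $L\oplus Z$ meets $L$ only in the origin.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\eta_1>\dots>\eta_p$ be the positive values among the $\omega_a$.
Let $L_i$ be the span of the $d_a$ with $\omega_a\ge\eta_i$, and let $J_i$ be the common kernel of the corresponding forms $Q_a$.
Then $F[L_i,J_i]=0$, $J_p=\ker Q_d$, and
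\[
\{0\}=:L_0\subseteq L_1\subseteq\dots\subseteq L_p=L\subseteq J_p\subseteq\dots\subseteq J_1\subseteq J_0:=\R^N .
\]
Choose a real algebraic basis $e_1,\dots,e_N$ adapted to this chain, with dual basis $\xi_1,\dots,\xi_N$, and put
\[
c_l:=\begin{cases}\eta_i&\text{if }e_l\in L_i\setminus L_{i-1},\\0&\text{if }e_l\in J_p\setminus L_p,\\-\eta_i/2&\text{if }e_l\in J_{i-1}\setminus J_i.\end{cases}
\]
Let $\Pi_j:=\Pi(H_j)$.
A fixed linear form that vanishes on $J_i$ is, at $y$, at most a constant times $(\sum_{\omega_a\ge\eta_i}Q_a(y))^{1/2}$.
Moreover, $d_a$ is a combination of basis vectors with $c_l\ge\omega_a$.
Hence $\B(t^j)\subseteq H_j^{o(1)}\Pi_j$.

We give the vector $e_l$ the \emph{degree} $-c_l$ and the form $\xi_l$ the degree $c_l$, and we add degrees in tensor products.
The degree of a nonzero tensor is the largest degree among its nonzero terms in this basis.
When we pass to the scaled basis $H_j^{c_l}e_l$, the coefficient of a term of degree $\delta$ is multiplied by $H_j^\delta$.
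If $c_l=\eta_i$ and $F[e_l,e_m,e_{m'}]\neq0$, then $e_m,e_{m'}\notin J_i$, so $c_m,c_{m'}\le-\eta_i/2$.
Hence $F$ has degree at most zero, and it is uniformly bounded on $\Pi_j\times\Pi_j\times\Pi_j$.

The next claim is a semistability statement of the kind introduced by Faltings and W\"ustholz~\cite{FW}.

\begin{claim}
\label{claim degree}
Every nonzero rational tensor has nonnegative degree.
\end{claim}

\begin{cpf}
Along a subsequence, the minima of $\Pi_j$ satisfy $\lambda_i=H_j^{\mu_i+o(1)}$ for some reals $\mu_1\le\dots\le\mu_N$.
Since $\Omega_j$ eventually contains a nonzero vector, $\mu_1\le0$.
If $\mu_N>0$, choose $i$ with $\mu_i\le0<\mu_{i+1}$.
For large $j$, the set $\Omega_j$ lies in the span of the vectors attaining the first $i$ minima.
By Theorem~\ref{th schmidt}, this span is the same for infinitely many $j$, against our hypothesis.
So $\mu_N\le0$.

Let $g_1,\dots,g_N$ be independent integer vectors attaining the minima.
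By nondegeneracy, some $F[g_1,g_l,g_m]$ is nonzero.
It is a rational number with bounded denominator, so $\lambda_1\lambda_N^2$ is bounded away from zero.
Hence $\mu_1\ge-2\mu_N\ge0$, and all $\mu_i$ vanish.

Minkowski's second theorem now gives $\sum_lc_l=0$.
Also, $\Z^N$ has a basis contained in $N\lambda_N\Pi_j$ (see, e.g.,~\cite{Cas}).
The matrix that expresses it in the scaled basis has entries at most $H_j^{o(1)}$ in absolute value, and the absolute value of its determinant is a nonzero constant.
So the entries of its inverse obey a bound of the same form.
A fixed nonzero rational tensor has, in every basis of $\Z^N$, a coefficient bounded away from zero.
It therefore has a coefficient of size at least $H_j^{-o(1)}$ in the scaled basis, which is impossible if its degree is negative.
\end{cpf}

\begin{claim}
\label{claim lift}
Let $X_0$ be defined by $X_0e_l=c_le_l$.
There is a real derivation $X$ of $F$ such that all terms of $X-X_0$ have negative degree.
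\end{claim}

\begin{cpf}
Let $\Phi$ be the linear map that sends a matrix $B$ to the trilinear form $F[B\cdot,\cdot,\cdot]+F[\cdot,B\cdot,\cdot]+F[\cdot,\cdot,B\cdot]$.
Its kernel is the space of derivations.
Define $\Phi_0$ in the same way from the degree-zero part of $F$.
Then $\Phi_0$ preserves degrees, $\Phi-\Phi_0$ lowers them, and $X_0\in\ker\Phi_0$.

Let $\rho$ be the rank of $\Phi$.
The exterior power $\bigwedge^\rho\Phi$ is a nonzero rational tensor of degree at most zero, and its degree-zero part is $\bigwedge^\rho\Phi_0$.
By Claim~\ref{claim degree} this part is nonzero, so $\dim\ker\Phi_0\le\dim\ker\Phi$.
On the other hand, the top-degree parts of the elements of $\ker\Phi$ lie in $\ker\Phi_0$, and they span a space of dimension $\dim\ker\Phi$.
Hence every nonzero homogeneous element of $\ker\Phi_0$ is the top-degree part of a derivation.
This applies to $X_0$, which is homogeneous of degree zero.
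\end{cpf}

By Claim~\ref{claim lift}, $Xe_l-c_le_l$ is a combination of vectors $e_m$ with $c_m>c_l$.
So $X$ is diagonalizable, and its eigenspaces $V^c$ satisfy $\bigoplus_{c'\ge c}V^{c'}=\spn\{e_l:c_l\ge c\}$.
Suppose that $F[V^c,V^{c'},V^{c''}]\neq0$.
Then $c+c'+c''=0$.
If $c=\eta_i$, then $F[L_i,J_i]=0$ gives $c',c''\le-\eta_i/2$, and so $c'=c''=-\eta_i/2$.
If none of the three is positive, all are zero.
Therefore $Z:=V^0$ and the spaces $V^{\eta_i}\oplus V^{-\eta_i/2}$ form a splitting.
With $Y:=\bigoplus_{c<0}V^c$, we obtain the required splitting and~\ref{y kernel}.

Let $B$ be a real derivation.
By Lemma~\ref{lem blocks}, it preserves $Z$ and each $V^{\eta_i}\oplus V^{-\eta_i/2}$.
For $v\in L$, the equation $F[v,d]=0$ gives $F[Bv,d]+F[v,Bd]=0$.
Taking $v=d$ shows that $Bd\in\ker Q_d=J_p$.
Hence $F[v,Bd]=0$ and $Bv\in\ker Q_d\cap(L\oplus Y)=L$.
So $B$ preserves $L$, and consequently every space $L_i$ and $J_i$.
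This means that $B$ has degree at most zero.

The exterior product of a rational basis of $\ker\Phi$ is a nonzero rational tensor.
If some nonzero derivation had negative degree, we could extend it to a real basis of $\ker\Phi$, and this product would have negative degree, against Claim~\ref{claim degree}.
Now $XB-BX$ is a derivation all of whose terms have negative degree, so it is zero.
Thus $B$ preserves the eigenspaces of $X$, and~\ref{y der} follows.

Finally, nonzero vectors of $L\oplus Z$ have degree at most zero, and those of $L$ have negative degree.
A subspace violating~\ref{y rat} would thus have a basis whose exterior product has negative degree.
This product is a multiple of a nonzero rational tensor, so Claim~\ref{claim degree} excludes it.
\end{proof}

\subsection{Stage 3: cubic extensions}

\begin{lemma}
\label{lem field}
In the setting of Lemma~\ref{lem symmetry}, there is a rational splitting $\Q^N=V_1\oplus V'$ such that $V_1$ is a norm module contained in the rational hull of $L$.
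\end{lemma}

\begin{proof}
We work over $\C$.
By~\ref{y kernel} and $F[L,L]=0$, the map $X$ that acts as $2$ on $L$, as $-1$ on $Y$, and as $0$ on $Z$ is a derivation.
Also,
\begin{equation}
\label{eq positive}
F[d,y,\bar y]>0\qquad\forall y\in Y\setminus\{0\}.
\end{equation}
Choose a block $U\subseteq L\oplus Y$.
As $X$ preserves it, $U=S\oplus T$ with $S:=U\cap L$ and $T:=U\cap Y$.
Both are nonzero, since $F$ is nondegenerate.
By \eqref{eq positive}, $F[U,\bar U]\neq0$, so $\bar U=U$ and $\bar S=S$.

Let $G$ be the group of automorphisms of $\C$ that fix $U$, and let $\Sigma:=\{\sigma S:\sigma\in G\}$.
This set is finite, because $L$ has an algebraic basis.
For $\sigma\in G$, let $X_\sigma$ act as $2$ on $\sigma S$, as $-1$ on $\sigma T$, and as $0$ on the other blocks.
It is a derivation.
The space of derivations is rational, so by~\ref{y der} and Lemma~\ref{lem blocks}, every derivation preserves all conjugates of $S$ and of $T$.
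In particular, the maps $X_\sigma$ commute.

\begin{claim}
\label{claim triple}
Let $S'\in\Sigma$.
A vector that lies in two of the spaces $S,S',\bar S'$ lies in all three.
\end{claim}

\begin{cpf}
The space $S'\cap\bar S'$ is preserved by $X$ and by complex conjugation.
Since $F[S',S']=0$, it meets $Y$ trivially by \eqref{eq positive}.
Hence
\begin{equation}
\label{eq real part}
S'\cap\bar S'\subseteq S\qquad\forall S'\in\Sigma .
\end{equation}
It remains to show that $S\cap S'\subseteq\bar S'$, as the third inclusion then follows by conjugation.

Let $S'=\sigma S$, let $\kappa$ be complex conjugation, and let $g:=\sigma\kappa\sigma^{-1}\kappa\in G$.
For $i\in\Z$, define $S_{2i}:=g^iS$ and $S_{2i+1}:=g^iS'$.
We have $\kappa g=g^{-1}\kappa$, the map $\kappa$ fixes $S$, and $g\kappa=\sigma\kappa\sigma^{-1}$ fixes $S'$.
It follows that $g^h\kappa$ maps $S_i$ to $S_{2h-i}$, for all $h,i$.
In particular, $S_{-1}=\bar S'$.
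Moreover, $g^h\kappa=\psi\kappa\psi^{-1}$ and $S_h=\psi S$, where $\psi=g^{h/2}$ if $h$ is even and $\psi=g^{(h-1)/2}\sigma$ if $h$ is odd.
Applying $\psi$ to \eqref{eq real part} gives
\begin{equation}
\label{eq midpoint}
S_i\cap S_{2h-i}\subseteq S_h\qquad\forall h,i\in\Z .
\end{equation}
The sequence $S_i$ is periodic, because $\Sigma$ is finite.
If $2q$ is a period, then \eqref{eq midpoint} gives $S_i\subseteq S_{i+q}$.
These spaces have the same dimension, so $q$ is a period too.
Thus there is an odd period $q$.
Choose $e\ge1$ with $2^e\equiv1\pmod q$.
Repeated use of \eqref{eq midpoint} yields
\[
S_1\cap S_0=S_1\cap S_{1-2^e}\subseteq S_1\cap S_{1-2^{e-1}}\subseteq\dots\subseteq S_1\cap S_{-1},
\]
as required.
\end{cpf}

\begin{claim}
The set $\Sigma$ has exactly three elements, and $U$ is their direct sum.
\end{claim}

\begin{cpf}
Suppose first that $\Sigma=\{S\}$.
Let $R$ be the sum of all conjugates of $S$, which is a rational subspace.
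Distinct conjugates of $S$ then lie in distinct blocks, so $F[R,R]=0$.
By \eqref{eq positive}, $R\cap Y=\{0\}$.
Since $X$ preserves $R$, we get $R\subseteq L\oplus Z$.
But $R$ contains $S$, which contradicts~\ref{y rat}.

So there is $S'=\sigma S\neq S$ in $\Sigma$.
By Claim~\ref{claim triple}, the joint eigenvalues of $X_{\mathrm{id}},X_\sigma,X_{\kappa\sigma}$ on $U$ are among
\[
(2,-1,-1),\quad(-1,2,-1),\quad(-1,-1,2),\quad(2,2,2),\quad(-1,-1,-1).
\]
Three of these vectors, with repetitions allowed, sum to zero only if they are the first three, or the fourth and twice the fifth.
Hence the sum of the first three eigenspaces and the sum of the last two form a splitting of $U$.
The first eigenspace is nonzero because $S\not\subseteq S'$, and $U$ is a block.
Therefore $U=S\oplus S'\oplus\bar S'$.

This shows that $S$ meets every other member of $\Sigma$ trivially.
As $G$ is transitive on $\Sigma$, any two distinct members meet trivially.
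Each member is preserved by the three derivations above, so it is the sum of its intersections with $S$, $S'$, and $\bar S'$.
It must then be one of these three spaces.
\end{cpf}

Let $K$ and $E$ be the fields of definition of $U$ and $S$.
An automorphism that fixes $S$ also fixes the block $U$.
So $K\subseteq E$, and $[E:K]=\abs\Sigma=3$.
For an embedding $\tau$ of $E$, let $L_\tau$ be the corresponding conjugate of $S$.
Let $V_1$ be the sum of the conjugates of $U$, and let $V'$ be the sum of the other blocks.
Both are rational, and $V_1=\bigoplus_\tau L_\tau$.
Let $\alpha\in E$ act on $L_\tau$ as $\tau(\alpha)$.
This action commutes with the automorphisms of $\C$, so it is rational, and it makes $V_1$ a norm module for $E/K$.
The rational hull of $L$ contains $S$ and all its conjugates, so it contains $V_1$.
\end{proof}

We now apply Lemma~\ref{lem field} repeatedly.

\begin{lemma}
\label{lem iterate}
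Let $F$ be a nondegenerate rational cubic form on $\R^N$ with a valley $\D$, and fix a gauge.
Let $x^j\in\Z^N$ be a generic sequence such that $F(x^j)$ and the distance of $x^j$ from $\D$ are small.
\begin{enumerate}[label=(\alph*),noitemsep]
\item The projections of $\Z^N$, $\D$, and $x^j$ onto a summand of a rational splitting satisfy the same hypotheses.
\item Along a subsequence, there is a rational splitting $V_0\oplus V_1\oplus\dots\oplus V_s$ such that the component of $x^j$ in $V_0$ is small, and $V_1,\dots,V_s$ are norm modules contained in the rational hull of $\D$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $d_1,\dots,d_k$ be nonzero algebraic generators of $\D$.
We can write $x^j=\sum_at_a^jd_a+y^j$ with $t_a^j\ge1$ and $y^j$ small.
By \eqref{eq valley}, each of the nonnegative numbers $t_a^jQ_a(y^j)$ is small.

(a) Denote the projection by a prime.
On the summand, $Q_{d'}$ and $F[d',e']$ are the restrictions of $Q_d$ and $F[d,e]$, so $\D'$ is a valley.
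We have $0\le Q_{d_a'}(y')\le Q_a(y)$, so $F$ is small on the projected sequence by \eqref{eq valley}.
A surjective rational linear map sends a lattice to a lattice and a generic sequence to a generic sequence.

(b) We use induction on $N$.
If $x^j$ is small, we take $s=0$.
Otherwise, along a subsequence, $H_j:=\max_at_a^j$ is huge and the limits $\omega_a$ exist.
Small quantities are then at most $H_j^{o(1)}$, so $x^j\in H_j^{o(1)}\B(t^j)$.
Lemmas~\ref{lem symmetry} and~\ref{lem field}, with $\Omega_j=\{x^j\}$, give a rational splitting $V_1\oplus V'$ in which $V_1$ is a norm module in the rational hull of $\D$.
This hull then also contains the projection of $\D$ onto $V'$.
By~(a), we can apply the induction hypothesis to $V'$.
\end{proof}

\subsection{Stage 4: valleys of norm modules}

For a cubic extension $E/K$, we call an embedding of $K$ \emph{good} if it has exactly one real extension to $E$.
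So $E/K$ is a Pell extension if and only if all embeddings of $K$ are good.

\begin{lemma}
\label{lem good}
Let $d$ be a real vector of a norm module for $E/K$ such that $Q_d$ is positive semidefinite.
If the component of $d$ in $L_\tau$ is nonzero, then $\tau$ is the real extension of a good embedding.
\end{lemma}

\begin{proof}
Let $\tau',\tau''$ be the other two embeddings that agree with $\tau$ on $K$.
By nondegeneracy, $F[d,L_{\tau'},L_{\tau''}]\neq0$.
So some $v\in L_{\tau'}$ is not in the kernel of $Q_d$, and then $F[d,v,\bar v]>0$.
Since $\bar v\in L_{\bar\tau'}$, the embeddings $\tau'$ and $\bar\tau'$ are distinct and agree on $K$.
The same holds for $\tau''$.
Thus the common restriction to $K$ is real, and its extensions $\tau'$ and $\tau''$ are not.
The third extension $\tau$ must be real.
\end{proof}

In the next proof we use a unit to shrink each point of the sequence, in each block, until its coefficients no longer grow in all directions of the valley.
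If the result were still unbounded, Lemma~\ref{lem symmetry} would split a block.

\begin{lemma}
\label{lem one}
In the setting of Lemma~\ref{lem iterate}, assume that $r_j=2$ for all $j$ and that $\Q^N$ is a norm module for a Pell extension $E/K$.
Then this module has dimension one over $E$, and $F(x^j_\nu)$ is bounded for every embedding $\nu$ of $K$.
\end{lemma}

\begin{proof}
The real points of $U_\nu$ decompose as $S_\nu\oplus T_\nu$, where $S_\nu$ comes from the real extension of $\nu$ and $T_\nu$ from the two nonreal ones.
By Lemma~\ref{lem good}, $\D\subseteq\bigoplus_\nu S_\nu$.
We replace the generators of $\D$ by their nonzero components in the spaces $S_\nu$.
These generate a larger valley, so we can assume that each generator $d_a$ lies in a single space $S_{\nu(a)}$.
As before, and omitting $j$, we write $x=\sum_at_ad_a+y$, where $t_a\ge1$, and $y$ and $t_aQ_a(y)$ are bounded.
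By \eqref{eq valley}, each $F(x_\nu)$ is bounded.

Let $s_\nu$ be the largest $s\ge1$ such that the vectors $d_a\in S_\nu$ with $t_a\ge s$ span $S_\nu$, and let $s_\nu:=1$ if there is no such $s$.
If some of the $d_a$ span $S_\nu$, then the sum of their forms $Q_a$ is positive definite on $T_\nu$, by nondegeneracy.
Hence the component of $y$ in $T_\nu$ is $O(s_\nu^{-1/2})$.

By Dirichlet's unit theorem, there is a unit $u=u_j$ of $\OO_E$ whose absolute value is, up to bounded factors, $s_\nu^{-1}$ at the real extension of each $\nu$, and $s_\nu^{1/2}$ at the nonreal ones.
Fix a $\Q$-basis of $E$ whose elements $\beta$ satisfy $\beta\OO_E\Z^N\subseteq\Z^N$.
Let $\Omega_j\subseteq\Z^N$ consist of the vectors $\beta u_jx^j$, for $\beta$ in this basis, and put $t_a':=\max\{1,t_a/s_{\nu(a)}\}$.
Then $\beta u\,t_ad_a$ is a multiple of $d_a$ with coefficient $O(t_a')$, and $\beta uy$ is bounded.
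If $\tau'$ is a nonreal extension of $\nu(a)$, then
\[
Q_a(\beta uy)=\abs{\tau'(\beta u)}^2Q_a(y)=O(s_{\nu(a)}/t_a).
\]
This quantity is also bounded, so it is $O(1/t_a')$.
Hence $\Omega_j\subseteq O(1)\,\B(t')$.
The rational span of $\Omega_j$ is $Ex^j$, which contains $x^j$.
So no proper rational subspace contains $\Omega_j$ for infinitely many $j$.

Suppose that $t'$ is unbounded.
Along a subsequence, Lemma~\ref{lem symmetry} applies to $t'$, and gives exponents $\omega_a$, a vector $d$, and a splitting $(L\oplus Y)\oplus Z$.
Choose $\nu$ such that $S_\nu$ contains a generator with $\omega_a>0$.
The block $U_\nu$ meets $L$, so it lies in $L\oplus Y$.
Also $S_\nu\subseteq\ker Q_d=L\oplus Z$, because $d\in\bigoplus_{\nu'}S_{\nu'}$.
Thus $S_\nu\subseteq L$, which means that the generators $d_a\in S_\nu$ with $\omega_a>0$ span $S_\nu$.
For large $j$ they all satisfy $t_a>s_\nu$, against the definition of $s_\nu$.

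So $t'$ is bounded, and the sets $\Omega_j$ lie in a fixed finite set.
Infinitely many $x^j$ then lie in a single line over $E$.
By genericity, this line is the whole module.
\end{proof}

\subsection{Conclusion}
\label{sec conclusion}

\begin{proof}[Proof of Proposition~\ref{prop sequence}]
Choose a rational affine subspace of smallest dimension that contains a subsequence.
We restrict $f$ and $\P$ to it, and we use affine coordinates in which its integer points form a standard lattice.
We can thus assume that $\hat x^j$ is generic in $\Q^{n+1}$.

Let $\mathcal S$ be the vector space of rational linear forms on $\R^{n+1}$ that are small along $\hat x^j$.
We pass to a subsequence for which $\dim\mathcal S$ is as large as possible.
Every rational form outside $\mathcal S$ is then huge along $\hat x^j$.
Let $W$ be the common kernel of the forms in $\mathcal S$.
The homogenizing coordinate belongs to $\mathcal S$, so $W\subseteq\R^n$.
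The distance of $\hat x^j$ from $W$ is small.

Let $\D$ be the valley given by Lemma~\ref{lem valley}.
By Hoffman's error bound~\cite{Hof}, the distance from the intersection of two polyhedral cones is at most a constant times the sum of the distances from each.
So we can replace $\D$ by $\D\cap W$.

Let $\pi$ be the quotient map by $\rad F$.
Lemma~\ref{lem iterate} applies to the nondegenerate form induced on the quotient, with the lattice $\pi(\Z^{n+1})$, the valley $\pi(\D)$, and the sequence $\pi(\hat x^j)$.
It gives a splitting $V_0\oplus V_1\oplus\dots\oplus V_s$ with $V_1,\dots,V_s\subseteq\pi(W)$.
The coordinates of the $V_0$-component belong to $\mathcal S$, so they vanish on $W$.
Hence $\pi(W)=V_1\oplus\dots\oplus V_s$.

Let $W_0:=W\cap\rad F$.
For $i\ge1$, choose a rational subspace $W_i\subseteq W$ that $\pi$ maps isomorphically onto $V_i$; it is a norm module for a cubic extension $E_i/K_i$.
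Let $Z$ be a rational complement of $W_0$ in $\pi^{-1}(V_0)$.
Then $\Q^{n+1}=Z\oplus W_0\oplus\dots\oplus W_s$ is a splitting of $F$.
With $\A:=\{z\in\R^n:\hat z\in Z\}$, this gives the decomposition $x^j=z^j+w^j$ and~\ref{s split}.
A rational form belongs to $\mathcal S$ if and only if it vanishes on $W$, which gives~\ref{s size}.

Next we prove~\ref{s pell}.
If a row $a$ of the system defining $\P$ does not vanish on $W$, then $a^\transp x^j$ is huge and eventually negative.
So, for a large $j$, the point $d\in\D$ closest to $x^j$ satisfies $a^\transp d<0$ for all these rows.
A neighborhood of $d$ in $W$ then lies in $\rec(\P)$, and $F\ge0$ on it, as in \eqref{eq signs}.
Suppose that an embedding $\nu$ of some $K_i$ is not good.
By Lemma~\ref{lem good}, $d$ has no component in the summand $U_\nu+U_{\bar\nu}$ of $W_i$.
So $F(d+v)=F(d)+F(v)=F(v)$ for every real $v$ in this summand.
A nonzero cubic form takes negative values arbitrarily close to the origin, and we have a contradiction.
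Thus every $E_i/K_i$ is a Pell extension.
By Lemma~\ref{lem good} again, the vectors of $\D$ have no component in the spaces $L_\tau$ with $\tau$ nonreal.
The distance of $w^j$ from $\D$ is small, so~\ref{s pell} follows.

Finally, let $r_j=2$ for all $j$.
A form in $\mathcal S$ is then constant along a subsequence, so by genericity it is a multiple of the homogenizing coordinate.
Hence $W=\R^n$ and $\A$ is a point.
The rest of~\ref{s one} follows from Lemma~\ref{lem one}, which applies to each $V_i$ by Lemma~\ref{lem iterate}(a).
\end{proof}

\end{document}
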